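\documentclass[reqno,a4paper,oneside]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\hh}{\mathsf h}

\begin{document}
\title[Sharp stability in negative norms for the VCHE]
{Sharp stability in negative norms for optimal control problems governed by viscous Camassa-Holm equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49K40; 49K20; 76D55; 35Q35}
\keywords{viscous Camassa-Holm equations; optimal control; stability; initial data; negative Sobolev norms}

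\begin{abstract}
Anh and Giang stated that, under a second-order sufficient condition, locally optimal controls of the three-dimensional viscous Camassa-Holm equations move by $O(\|\phi\|_{L^2})$ when the initial velocity is perturbed by a field $\phi$ that is small in $V$. For integral costs with Lipschitz state derivatives and minimizers with quadratic growth, we prove the bound $C(\|\phi\|_{V'}+\|\phi\|_{L^2}^2)$. Smallness of $\phi$ is needed only in a norm weaker than that of $D(A^{1/4})$. For a class of separated costs that includes velocity tracking, $V'$ can be replaced by $D(A)'$. We deduce H\"older estimates in all negative Sobolev norms and show that their exponents are optimal in both classes of costs. The quadratic term cannot be removed: for unconstrained tracking problems, a wave packet of small amplitude $a$ and high frequency acts on the optimal control like an explicit smooth perturbation of size $a^2$.
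\end{abstract}
\maketitle

\section{INTRODUCTION}
Let $\Omega\subset\R^3$ be a bounded domain with $C^\infty$ boundary, let $T,\nu,\alpha>0$, and put $Q=\Omega\times(0,T)$. We study the minimization of
\begin{equation}\tag{\textbf{P}}
J(h)=\int_Q L(x,t,u,h)\,dxdt+\int_\Omega F(x,u(x,T))\,dx,
\end{equation}
where the velocity $u$ is determined from the force $h$ by the viscous Camassa-Holm equations (VCHE)
\begin{equation}\label{vche}
\begin{cases}
\partial_t(u-\alpha^2\Delta u)+\nu(Au-\alpha^2\Delta Au)+\nabla p\\
\hspace{60pt}=u\times(\nabla\times(u-\alpha^2\Delta u))+h&\text{in }Q,\\
\nabla\cdot u=0&\text{in }Q,\\
u=Au=0&\text{on }\partial\Omega\times(0,T),\\
u(0)=u_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $A$ is the Stokes operator and $u_0\in D(A)$. Given a non-empty closed convex set $\cM\subset\R^3$, the controls range over
\[
\cH=\{h\in (L^2(Q))^3:\ h(x,t)\in\cM\text{ a.e. in }Q\}.
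\]
The model case is the tracking cost
\begin{equation}\label{tracking}
J(h)=\frac{\alpha_Q}2\int_Q|u-u_d|^2+\frac{\alpha_T}2\int_\Omega|u(T)-u_T|^2+\frac\gamma2\int_Q|h|^2,
\end{equation}
with square integrable targets $u_d,u_T$ and with $\alpha_Q,\alpha_T\ge0$, $\alpha_Q+\alpha_T>0$, $\gamma>0$.

System \eqref{vche}, also known as the Navier-Stokes-$\alpha$ or LANS-$\alpha$ system, is a model for the large scales of a turbulent flow. For its global well-posedness see \cite{CPS,FHT,MS}, and for rough data on the whole space see \cite{Pen}. Existence of optimal controls and optimality conditions are treated in \cite{AG,AS,VO} and the works quoted there.

Our subject is the effect of replacing $u_0$ by $u_0+\phi$. Casas and Tr\"oltzsch \cite{CT} studied this question for semilinear parabolic equations. Adapting their approach, Anh and Giang \cite[Theorem 4.3]{AG} stated that if $\hat h$ satisfies a second-order sufficient condition and $\phi\in D(A)$ tends to zero in $V$, then the perturbed local solutions $h_\phi$ satisfy
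\begin{equation}\label{old}
\|h_\phi-\hat h\|_{L^2(Q)}\le C\|\phi\|_{L^2(\Omega)}.
\end{equation}
We know of no stronger estimate for the VCHE. The later paper \cite{Gi} varies a sparsity parameter rather than the initial state. For bang-bang controls of the two-dimensional Navier-Stokes equations, \cite{DJNS} measures initial perturbations in a Sobolev norm of positive order. Negative-norm estimates for the states of those equations appear in \cite[Proposition 3.7]{KN}.

We obtain two groups of results. First, suppose that $L_u$ and $F_u$ are Lipschitz, that the usual convexity and lower bounds hold, and that $J$ grows quadratically at $\hat h$. Theorem \ref{main} then gives
\begin{equation}\label{new}
\|h_\phi-\hat h\|_{L^2(Q)}\le C\big(\|\phi\|_{V'}+\|\phi\|_{L^2(\Omega)}^2\big)
\end{equation}
for all $\phi$ that are small in a norm weaker than that of $D(A^{1/4})$. For a class of separated costs containing \eqref{tracking}, the same holds with $D(A)'$ in place of $V'$. In particular, the local estimate \eqref{old} improves by one derivative on bounded subsets of $V$, and, for these separated costs, by two derivatives on bounded subsets of $D(A)$. No derivative of $L$ with respect to $h$ is needed.

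Second, we show that all the H\"older exponents in negative norms that follow from these bounds are optimal in the respective classes of costs (Theorem \ref{sharp}). The quadratic term in \eqref{new} is present in every unconstrained tracking problem, at every minimizer with quadratic growth (Theorem \ref{packet}). The reason is that the stress in \eqref{vche} is quadratic in $\nabla u$. An oscillation of frequency $n$ and amplitude $a$ lives for a time of order $n^{-2}$ and exerts a stress of order $a^2n^2$, so its effect survives as $n\to\infty$.

Several of our tools are borrowed. Writing the nonlinearity through a stress quadratic in $\nabla u$ is standard \cite{MS}. Rough solutions are constructed by the method of Fujita and Kato \cite{FK}. The passage from quadratic growth to stability is the argument of \cite[Proposition 4.32]{BS}. The generation of low frequencies by a decaying oscillation is the mechanism used for the Navier-Stokes equations in \cite{BP,CP}; oscillatory constructions for the Euler-$\alpha$ equations are found in \cite{BN}.

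Section 2 collects estimates for the nonlinear term, the state equation and the assumptions on the cost. Section 3 contains the negative-norm estimates for the states. Stability of the optimal controls is proved in Section 4, and sharpness in Section 5.

\section{PRELIMINARIES AND AUXILIARY RESULTS}
\subsection{Function spaces and inequalities for the nonlinear term}
We write $\mathbb L^p$ and $\mathbb H^s$ for spaces of vector fields, $(\cdot,\cdot)$ and $|\cdot|$ for the product and norm of $\mathbb L^2(\Omega)$, and $\|\cdot\|_Q$ for the norm of $\mathbb L^2(Q)$. Let $H$ and $V$ be the closures of the solenoidal test fields in $\mathbb L^2(\Omega)$ and $\mathbb H_0^1(\Omega)$, and let $\cP$ be the Leray projection. Let $(\omega_j)$ be an orthonormal basis of $H$ with $A\omega_j=\mu_j\omega_j$ and $0<\mu_1\le\mu_2\le\cdots$. For $s\in\R$, the space $V_s$ is defined by the norm
\[
\|u\|_s^2=\sum_j\mu_j^s\langle u,\omega_j\rangle^2 .
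\]
Thus $V_{-2},V_{-1},V_0,V_1,V_2$ are $D(A)',V',H,V,D(A)$. Recall that $V_s\hookrightarrow\mathbb H^s$ for $s\ge0$, and that $V_s=H\cap\mathbb H^s$ for $0\le s<1/2$ \cite{FM}. Since $\cP$ is bounded on $\mathbb L^2$ and on $\mathbb H^1$, it maps $\mathbb H^{1/4}$ boundedly into $V_{1/4}$. Hence
\begin{equation}\label{quarter}
|(y,f)|\le C\|y\|_{-1/4}\|f\|_{\mathbb H^{1/4}}\qquad(y\in H,\ f\in\mathbb H^{1/4}).
\end{equation}

We abbreviate $L^p(0,T;E)$ to $L^p(E)$ and use the Banach spaces
\begin{align*}
X_s&=C([0,T];V_s)\cap L^2(V_{s+1}),\\
G_s&=L^1(V_s)+L^{4/3}(V_{s-1/2})+L^2(V_{s-1}),\\
W&=\{u\in L^2(V_3):u'\in L^2(V)\},\\
Z&=\{u\in L^2(V):\nabla u\in L^2(\mathbb L^3),\ u\in L^4(\mathbb L^6)\}.
\end{align*}
Interpolation gives $X_s\hookrightarrow L^4(V_{s+1/2})$, and therefore $W\hookrightarrow X_2\hookrightarrow X_{1/2}\hookrightarrow Z$. We also put $\|z\|_Y=\|z\|_Q+|z(T)|$.

Perturbations are taken in the Banach space
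\[
\mathbb B=\{\phi\in H:[\phi]<\infty\},\qquad [\phi]:=\|e^{-\nu tA}\phi\|_Z .
\]
From $X_{1/2}\hookrightarrow Z\hookrightarrow L^2(V)$ and the eigenfunction expansion we get
\begin{equation}\label{Bnorm}
C^{-1}|\phi|\le[\phi]\le C\|\phi\|_{1/2}.
\end{equation}

The operator $M=I+\alpha^2A$ is an isomorphism of $V_{s+2}$ onto $V_s$. The nonlinearity $\widetilde B(u,v)=-\cP(u\times(\nabla\times v))$ has the weak form
\begin{equation}\label{weakB}
\langle\widetilde B(u,v),w\rangle=\big(v,(w\cdot\nabla)u-(u\cdot\nabla)w\big).
\end{equation}
For $u,z\in V_2$ we define the symmetric bilinear map
\[
N(u,z)=\tfrac12M^{-1}\big(\widetilde B(u,Mz)+\widetilde B(z,Mu)\big).
\]

Let $u\in V_2$ and $w\in V_3$. The field $\xi=(w\cdot\nabla)u-(u\cdot\nabla)w$ is solenoidal and lies in $\mathbb H^1_0$, so $(Au,\xi)=(\nabla u,\nabla\xi)$. The integrals of $w\cdot\nabla|u|^2$ and $w\cdot\nabla|\nabla u|^2$ vanish. With summation over repeated indices, this gives
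\begin{equation}\label{stress}
\begin{aligned}
\langle MN(u,u),w\rangle={}&\alpha^2\int_\Omega\big(\partial_ku_j\,\partial_iu_j\,\partial_kw_i-\partial_ku_j\,\partial_ku_i\,\partial_iw_j\big)\\
&-\alpha^2\int_\Omega u_i\,\partial_ku_j\,\partial_i\partial_kw_j-\int_\Omega u_iu_j\,\partial_iw_j .
\end{aligned}
\end{equation}
By polarization, $\langle MN(u,z),w\rangle$ is a linear combination of integrals of the types
\begin{equation}\label{types}
u\,z\,\nabla w,\qquad\nabla u\,\nabla z\,\nabla w,\qquad u\,\nabla z\,\nabla^2w,\qquad z\,\nabla u\,\nabla^2w .
\end{equation}
Since $z$ vanishes on $\partial\Omega$, one integration by parts yields
\begin{equation}\label{fdef}
\langle MN(u,z),w\rangle=(z,f(u,w)),
\end{equation}
where $f(u,w)$ is a linear combination of products $u\nabla w$, $\nabla^2u\nabla w$, $\nabla u\nabla^2w$ and $u\nabla^3w$.

\begin{lemma}\label{Nlemma}
The map $N$ extends by continuity and satisfies
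\begin{align}
\|N(u,z)\|_{-1}&\le C\|u\|_1\|z\|_1,\label{N1}\\
\|N(u,z)\|_{s-1}&\le C\|u\|_2\|z\|_s\qquad(0\le s\le2),\label{N2}\\
\|N(u,z)\|_{G_{1/2}}&\le C\|u\|_Z\|z\|_Z,\label{N3}\\
\|N(u,z)\|_{G_0}&\le C\|u\|_Z\|z\|_{L^2(V)}.\label{N4}
\end{align}
\end{lemma}
\begin{proof}
A term of $\langle MN(u,z),w\rangle$ that is bounded by $\beta\|w\|_{2-s}$ contributes to $N(u,z)$ an element of $V_s$ of norm at most $C\beta$. For $w\in V_3$ we have $\nabla w\in\mathbb L^\infty$ and $\nabla^2w\in\mathbb L^6$. So \eqref{types} gives \eqref{N1}, and \eqref{fdef} gives \eqref{N2} for $s=0$. The case $s=2$ follows from \eqref{weakB}, and the remaining cases by interpolation.

The first two types in \eqref{types} are bounded by $C\|\nabla u\|_{\mathbb L^3}\|\nabla z\|_{\mathbb L^3}\|w\|_{3/2}$, so they contribute to $L^1(V_{1/2})$. The last two are bounded by
\[
C\big(\|u\|_{\mathbb L^6}\|\nabla z\|_{\mathbb L^3}+\|z\|_{\mathbb L^6}\|\nabla u\|_{\mathbb L^3}\big)\|w\|_2,
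\]
so they contribute to $L^{4/3}(H)$. This proves \eqref{N3}.

The third type is also bounded by $C\|u\|_{\mathbb L^6}\|z\|_1\|w\|_{5/2}$, and the others by $C\|\nabla u\|_{\mathbb L^3}\|z\|_1\|w\|_2$. These bounds give contributions in $L^{4/3}(V_{-1/2})$ and $L^1(H)$, which proves \eqref{N4}.
\end{proof}

\subsection{The state equation and the control-to-state mapping}
With initial value $u_0+\phi$, system \eqref{vche} reads
\begin{equation}\label{state}
u'+\nu Au+N(u,u)=M^{-1}\cP h,\qquad u(0)=u_0+\phi .
\end{equation}
A solution is a function $u\in Z$ that satisfies the equation in $L^1(V_{-1})$ and takes this initial value. For $u\in W$ put
\[
\cL_uz=z'+\nu Az+2N(u,z).
\]

\begin{lemma}\label{linear}
Let $-1\le s\le2$, $z_0\in V_s$ and $g\in G_s$. The problem $\cL_uz=g$, $z(0)=z_0$ has exactly one solution in $X_{-1}$, and
\[
\|z\|_{X_s}\le C(\|z_0\|_s+\|g\|_{G_s}).
\]
The constant is uniform for $u$ in bounded subsets of $W$.
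\end{lemma}
\begin{proof}
By \eqref{N2}, $N(u(t),\cdot)$ is bounded from $V_{s+1}$ to $V_s$ if $s\le1$, and from $V_s$ to $V_{s-1}$ if $s\ge0$, uniformly in $t$. In either case the pairing of $V_s$ satisfies $|(N(u,z),z)_s|\le C\|z\|_s\|z\|_{s+1}$. Lions' theorem for the triple $V_{s+1}\subset V_s\subset V_{s-1}$ gives uniqueness, and existence for $g\in L^2(V_{s-1})$. Moreover,
\[
\int_0^T|(g,z)_s|\,dt\le C\|g\|_{G_s}\|z\|_{X_s}.
\]
The energy identity in $V_s$ and Gronwall's inequality now give the estimate. General $g$ are handled by density.
\end{proof}

For $\phi=0$, problem \eqref{state} has a unique solution $S(h)\in W$; cf.\ \cite{CPS,FHT}. We recall the a priori bounds, which hold for Galerkin approximations as well. The identity
\begin{equation}\label{energy}
\tfrac12\tfrac d{dt}(Mu,u)+\nu(Mu,Au)=(h,u)
\end{equation}
bounds $u$ in $X_1$. By \eqref{N2},
\[
\tfrac d{dt}\|u\|_2^2+\nu\|u\|_3^2\le C(\|u\|_2^4+|h|^2).
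\]
Gronwall's inequality and the equation then bound $\|u\|_W$ in terms of $\|u_0\|_2$ and $\|h\|_Q$.

From now on $\cB$ is a fixed closed ball of $\mathbb L^2(Q)$, on which constants may depend. If $u_i=S(h_i)$, then $\cL_{(u_1+u_2)/2}(u_1-u_2)=M^{-1}\cP(h_1-h_2)$. Lemma \ref{linear} with $s=2$ and \eqref{N2} give
\begin{equation}\label{SLip}
\|S(h_1)-S(h_2)\|_W\le C\|h_1-h_2\|_Q\qquad(h_1,h_2\in\cB).
\end{equation}
The same lemma and the implicit function theorem show that $S:\mathbb L^2(Q)\to W$ is of class $C^\infty$.

\begin{lemma}\label{rough}
There is $\delta>0$ such that, for $h\in\cB$ and $[\phi]\le\delta$, problem \eqref{state} has a unique solution $S_\phi(h)$. The functions $d=S_\phi(h)-S(h)$ and $y=e^{-\nu tA}\phi$ satisfy
\begin{equation}\label{dbound}
\|d\|_Z+\|d-y\|_{X_{1/2}}\le C[\phi],\qquad\|d\|_{X_0}\le C|\phi| .
\end{equation}
The map $(h,\phi)\mapsto S_\phi(h)\in X_0$ is of class $C^\infty$ in the interior of this subset of $\mathbb L^2(Q)\times\mathbb B$.
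\end{lemma}
\begin{proof}
Let $u=S(h)$. We have to solve $\cL_ud=-N(d,d)$, $d(0)=\phi$. For $\zeta=d-y$ this becomes
\begin{equation}\label{zeta}
\cL_u\zeta=-2N(u,y)-N(y+\zeta,y+\zeta),\qquad\zeta(0)=0 .
\end{equation}
By Lemma \ref{linear} and \eqref{N3}, the corresponding map is a contraction on a ball of radius $C[\phi]$ in $X_{1/2}$ if $\delta$ is small. This map, and hence its fixed point, depends smoothly on $(u,\phi)$. In particular $d\in X_0$, and \eqref{N4} gives $\|d\|_{X_0}\le C|\phi|+C\delta\|d\|_{X_0}$. This proves \eqref{dbound}.

The difference $z$ of two solutions $u_1,u_2$ satisfies $\cL_0z=-N(u_1+u_2,z)$. If $z=0$ on $[0,t_0]$, then on $I=(t_0,t_1)$ we have
\[
\|z\|_{Z(I)}\le C\|u_1+u_2\|_{Z(I)}\|z\|_{Z(I)},
\]
with $C$ independent of $I$. So $z=0$ on $I$ if $I$ is short, and uniqueness follows.
\end{proof}

\begin{lemma}\label{compact}
If $[\phi]\le\delta$ and $h_n\rightharpoonup h$ in $\cB$, then $\|S_\phi(h_n)-S_\phi(h)\|_Y\to0$.
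\end{lemma}
\begin{proof}
For later use, we begin with any sequence satisfying $[\phi_n]\le\delta$. Put $u_n=S_{\phi_n}(h_n)$ and $\eta_n=u_n-e^{-\nu tA}\phi_n$. By \eqref{dbound} and \eqref{N1}, $\eta_n$ is bounded in $X_{1/2}$ and $\eta_n'$ is bounded in $L^1(V_{-1})$. By the Aubin-Lions-Simon lemma \cite{Si}, a subsequence converges in $L^2(V)$. Its limit belongs to $L^\infty(V_{1/2})\cap L^2(V_{3/2})\subset Z$. We may also assume that $\eta_n(T)$ converges in $H$. For all $t$ and $j$,
\begin{equation}\label{integrated}
(u_n(t),\omega_j)=(u_0+\phi_n,\omega_j)+\int_0^t\langle M^{-1}\cP h_n-\nu Au_n-N(u_n,u_n),\omega_j\rangle\,d\tau .
\end{equation}
If $\phi_n=\phi$, then $u_n$ converges in $L^2(V)$, and \eqref{N1} lets us pass to the limit. By uniqueness the limit is $S_\phi(h)$. Taking $t=T$ identifies the limit of $u_n(T)$. Since these limits do not depend on the subsequence, the whole sequence converges.
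\end{proof}

\subsection{Assumptions on the objective functional}
We use the following hypotheses.

\smallskip
\noindent$(\mathbf H_1)$ $L$ and $F$ are Carath\'eodory functions, bounded below by integrable functions of $(x,t)$ and of $x$, respectively, and $L$ is convex in $h$.

\smallskip
\noindent$(\mathbf H_2)$ $L$ and $F$ are differentiable in $u$. The map $L_u(x,t,\cdot,\cdot)$ is Lipschitz on $\R^3\times\cM$ and $F_u(x,\cdot)$ is Lipschitz on $\R^3$, uniformly in $x,t$. Moreover, $F_u(\cdot,0)\in\mathbb L^2(\Omega)$ and $L_u(\cdot,\cdot,0,h_0)\in\mathbb L^2(Q)$ for some $h_0\in\cM$.

\smallskip
\noindent$(\mathbf H_3)$ $L=\ell(x,t,u)+g(x,t,h)$, where $\ell_{uu}$ exists and is Lipschitz in $(x,u)$, uniformly in $t$.

\smallskip
Only the stronger of our two estimates needs $(\mathbf H_3)$. All three hypotheses hold for \eqref{tracking}, also after adding a sparsity term $\beta\int_Q|h|$ with $\beta\ge0$. The cost is allowed to take the value $+\infty$.

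Put $\cH_\rho=\{h\in\cH:\|h-\hat h\|_Q\le\rho\}$. We say that $J$ has \emph{quadratic growth} at $\hat h\in\cH$ if $J(\hat h)<\infty$ and, for some $\sigma,\rho>0$,
\begin{equation}\label{growth}
J(h)\ge J(\hat h)+\sigma\|h-\hat h\|_Q^2\qquad\text{for all }h\in\cH_\rho .
\end{equation}
This is the property derived from the second-order sufficient condition in \cite[Theorem 3.1]{AG}. In what follows, $\cB$ is chosen to contain $\cH_\rho$ in its interior.

\section{ESTIMATES FOR THE STATES IN NEGATIVE NORMS}
For $r=1,2$ we put
\[
\kappa_r=\kappa_r(\phi)=\|\phi\|_{-r}+|\phi|^2,
\]
so that $\kappa_2\le C\kappa_1$. Let $y=e^{-\nu tA}\phi$. Since $\int_0^\infty t^be^{-2\nu\mu t}dt=C_b\mu^{-b-1}$, the eigenfunction expansion gives $\|y\|_Q\le C\|\phi\|_{-1}$ and
\begin{equation}\label{ybound}
\|t^{3/8}y\|_{L^2(V_{-1/4})}+\|ty\|_{L^2(V)}+|y(T)|\le C\|\phi\|_{-2}.
\end{equation}

The next lemma provides the gain of the second derivative. A direct duality argument would require $\cP f(v,w)\in V$, and this field need not vanish on the boundary. We use only a quarter of a space derivative of $f$ and compensate with a weight in time.

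\begin{lemma}\label{key}
Let $u=S(h)$ with $h\in\cB$, and let $v\in W$ and $\phi\in H$. The solution of $\cL_uz=N(v,y)$, $z(0)=0$ satisfies
\[
\|z\|_Q\le C\|v\|_W\|\phi\|_{-2}.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1.} For $b\in H^1(0,T)$ and $\mu\ge\mu_1$ we have $\sup b^2\le C\int_0^T(\mu b^2+\mu^{-1}b'^2)$. Splitting the next integral at $t=\min\{T,1/\mu\}$, we obtain
\[
\int_0^Tt^{-3/4}b^2\,dt\le\mu^{3/4}\int_0^Tb^2\,dt+4\mu^{-1/4}\sup b^2\le C\int_0^T(\mu^{3/4}b^2+\mu^{-5/4}b'^2)\,dt .
\]
Take $b=(v,\omega_j)$ and $\mu=\mu_j$, multiply by $\mu_j^{9/4}$ and sum over $j$. This gives
\begin{equation}\label{hardy}
\|t^{-3/8}v\|_{L^2(V_{9/4})}\le C\|v\|_W .
\end{equation}

\textbf{Step 2.} Multiplication by a function in $H^2(\Omega)$ is bounded on $L^2$ and on $H^1$, hence on $H^{1/4}$. The product of two $H^1$ functions lies in $W^{1,3/2}\hookrightarrow H^{1/4}$. Therefore the field in \eqref{fdef} satisfies
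\begin{equation}\label{fbound}
\|f(v,w)\|_{\mathbb H^{1/4}}\le C\big(\|v\|_{9/4}\|w\|_3+\|v\|_2\|w\|_{13/4}\big).
\end{equation}

\textbf{Step 3.} Let $z_*$ solve $\cL_0z_*=N(v,y)$, $z_*(0)=0$. Given $g\in L^2(H)$, let $w$ solve
\[
-w'+\nu Aw=M^{-1}g,\qquad w(T)=0 .
\]
Then $\|A^{1/2}w\|_W\le C\|g\|_Q$. Applying \eqref{hardy} to $v$ and to $A^{1/2}w$ in \eqref{fbound}, we get
\[
\|t^{-3/8}f(v,w)\|_{L^2(\mathbb H^{1/4})}\le C\|v\|_W\|g\|_Q .
\]
Test the equation of $z_*$ with $Mw$. By \eqref{fdef}, \eqref{quarter} and \eqref{ybound},
\[
\int_0^T(z_*,g)\,dt=\int_0^T\big(t^{3/8}y,\,t^{-3/8}f(v,w)\big)\,dt\le C\|\phi\|_{-2}\|v\|_W\|g\|_Q .
\]
So $z_*$ obeys the asserted bound. Finally, $\cL_u(z-z_*)=-2N(u,z_*)$. By \eqref{N2}, the right-hand side has norm at most $C\|z_*\|_Q$ in $L^2(V_{-1})$. Lemma \ref{linear} gives $\|z-z_*\|_Q\le C\|z_*\|_Q$.
\end{proof}

\begin{proposition}\label{states}
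If $\delta$ is small enough, the following holds. Let $[\phi]\le\delta$, $h_1,h_2\in\cB$ and $d_i=S_\phi(h_i)-S(h_i)$. Then
\begin{align}
\|d_i-y\|_Q+|d_i(T)|&\le C\kappa_2,\label{single}\\
\|d_1-d_2\|_Y&\le C\kappa_2\|h_1-h_2\|_Q .\label{double}
\end{align}
\end{proposition}
\begin{proof}
\textbf{Step 1.} Put $u_i=S(h_i)$ and $\zeta_i=d_i-y$, and drop the index in this step. By \eqref{N1} and \eqref{dbound}, $\|N(d,d)\|_{L^1(V_{-1})}\le C|\phi|^2$. Apply Lemma \ref{key} to the first source term in \eqref{zeta}, and Lemma \ref{linear} with $s=-1$ to the second. This gives $\|\zeta\|_Q\le C\kappa_2$. Next,
\[
\cL_u(t\zeta)=\zeta-N(2u+d,ty)-N(d,t\zeta).
\]
Lemma \ref{linear} with $s=0$, together with \eqref{N4} and \eqref{ybound}, yields $\|t\zeta\|_{X_0}\le C\kappa_2+C\delta\|t\zeta\|_{X_0}$. We absorb the last term and use \eqref{ybound} again. This proves \eqref{single}, and also
\begin{equation}\label{td}
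\|td\|_{L^2(V)}\le C\kappa_2 .
\end{equation}

\textbf{Step 2.} Put $z=d_1-d_2$, $v=u_1-u_2$ and $\epsilon=\|h_1-h_2\|_Q$. Then $\|v\|_W\le C\epsilon$ by \eqref{SLip}, and
\begin{equation}\label{zeq}
\cL_{u_1}z=-2N(v,d_2)-N(d_1+d_2,z),\qquad z(0)=0 .
\end{equation}
By \eqref{N4}, \eqref{dbound} and absorption, $\|z\|_{X_0}\le C\epsilon|\phi|$. Hence, by \eqref{N1}, \eqref{N2} and Step 1,
\[
\|N(d_1+d_2,z)\|_{L^1(V_{-1})}\le C\epsilon|\phi|^2,\qquad\|N(v,\zeta_2)\|_{L^2(V_{-1})}\le C\epsilon\kappa_2 .
\]
The remaining part of the source in \eqref{zeq} is $-2N(v,y)$, to which Lemma \ref{key} applies. We conclude that $\|z\|_Q\le C\epsilon\kappa_2$. Finally,
\[
\cL_{u_1}(tz)=z-2N(v,td_2)-N(d_1+d_2,tz).
\]
By \eqref{N4}, \eqref{td} and absorption, $\|tz\|_{X_0}\le C\epsilon\kappa_2$. This bounds $|z(T)|$ and proves \eqref{double}.
\end{proof}

\section{STABILITY OF OPTIMAL CONTROLS WITH RESPECT TO INITIAL DATA}
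For $[\phi]\le\delta$ we consider the perturbed problem
\begin{equation}\tag{$\mathbf P_\phi$}
\min_{h\in\cH}\ J_\phi(h)=\int_QL(x,t,S_\phi(h),h)\,dxdt+\int_\Omega F(x,S_\phi(h)(T))\,dx .
\end{equation}
Local solutions are understood in the sense of $\mathbb L^2(Q)$. As in \cite{AG,CT}, they are selected by minimizing over $\cH_\rho$. Our main result is the following.

\begin{theorem}\label{main}
Assume $(\mathbf H_1)$, $(\mathbf H_2)$ and the growth condition \eqref{growth}. Put $r=2$ if $(\mathbf H_3)$ holds, and $r=1$ otherwise. There are $\delta,C>0$ such that, for every $\phi\in\mathbb B$ with $[\phi]\le\delta$, the functional $J_\phi$ attains its minimum on $\cH_\rho$. Every minimizer $h_\phi$ is a local solution of $(\mathbf P_\phi)$ and satisfies
\begin{equation}\label{mainest}
\|h_\phi-\hat h\|_Q\le C\big(\|\phi\|_{-r}+|\phi|^2\big).
\end{equation}
\end{theorem}

\begin{corollary}\label{holder}
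In the setting of Theorem \ref{main}, let $m\ge0$ and $s,R>0$, and put
\[
\theta_r(m,s)=\min\Big\{1,\ \frac{m+\min\{m,r\}}{m+s}\Big\}.
\]
If $[\phi]\le\delta$ and $\|\phi\|_m\le R$, then
\[
\|h_\phi-\hat h\|_Q\le C_{m,s,R}\,\|\phi\|_{-s}^{\theta_r(m,s)} .
\]
For $m>1/2$, the condition $[\phi]\le\delta$ holds as soon as $\|\phi\|_m\le R$ and $\|\phi\|_{-s}$ is small enough.
\end{corollary}

The values $\theta_1(1,1)=\theta_2(2,2)=1$ give the Lipschitz estimates in $V'$ and $D(A)'$ announced in the introduction. The proof of the theorem needs one more lemma.

\begin{lemma}\label{Dlemma}
Assume $(\mathbf H_1)$ and $(\mathbf H_2)$, and let $r$ be as in Theorem \ref{main}. For $[\phi]\le\delta$ we have $J_\phi=J+D_\phi$ on $\cH_\rho$, where $D_\phi$ is finite and
\[
|D_\phi(h_1)-D_\phi(h_2)|\le C\kappa_r\|h_1-h_2\|_Q\qquad(h_1,h_2\in\cH_\rho).
\]
\end{lemma}
\begin{proof}
We keep the notation of the proof of Proposition \ref{states} and omit the arguments $x,t$. Define
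\[
D_\phi(h)=\int_Q\big[L(u+d,h)-L(u,h)\big]+\int_\Omega\big[F(u(T)+d(T))-F(u(T))\big].
\]
Both integrals converge absolutely by $(\mathbf H_2)$. The contribution of $L$ to $D_\phi(h_1)-D_\phi(h_2)$ is $I_1+I_2$, where
\begin{align*}
I_1&=\int_Q\big[L(u_1+d_1,h_1)-L(u_1+d_2,h_1)\big],\\
I_2&=\int_0^1\!\!\int_Q\big[L_u(u_1+\tau d_2,h_1)-L_u(u_2+\tau d_2,h_2)\big]\cdot d_2\,dxdt\,d\tau .
\end{align*}
By $(\mathbf H_2)$ and Proposition \ref{states},
\[
|I_1|\le C\|d_1-d_2\|_Q\le C\epsilon\kappa_2,\qquad|I_2|\le C\epsilon\|d_2\|_Q\le C\epsilon\kappa_1 .
\]
The same splitting bounds the contribution of $F$ by
\[
C|(d_1-d_2)(T)|+C|v(T)|\,|d_2(T)|\le C\epsilon\kappa_2 .
\]
This settles the case $r=1$.

Under $(\mathbf H_3)$ it remains to improve the bound for $I_2$. Put
\[
b=\int_0^1\ell_{uu}(u_2+\lambda v)\,v\,d\lambda .
\]
The bracket in $I_2$ differs from $b$ by at most $C|v||d_2|$ pointwise. The resulting error in $I_2$ is at most $C\|v\|_{\mathbb L^\infty(Q)}\|d_2\|_Q^2\le C\epsilon|\phi|^2$. The matrix $\ell_{uu}$ is bounded by $(\mathbf H_2)$ and Lipschitz by $(\mathbf H_3)$, so that, pointwise,
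\[
|b|+|\nabla b|\le C(1+|\nabla u_2|+|\nabla v|)|v|+C|\nabla v| .
\]
Thus $\|b\|_{L^\infty(\mathbb H^1)}\le C\epsilon$. Since $t^{-3/8}\in L^2(0,T)$, the estimates \eqref{quarter}, \eqref{ybound} and \eqref{single} give
\[
\Big|\int_Qb\cdot d_2\Big|\le C\epsilon\big(\|y\|_{L^1(V_{-1/4})}+\|d_2-y\|_Q\big)\le C\epsilon\kappa_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The set $\cH_\rho$ is weakly compact, and $J_\phi(\hat h)<\infty$. Let $h_n\rightharpoonup h$ in $\cH_\rho$. By Lemma \ref{compact} and $(\mathbf H_2)$, replacing the state $S_\phi(h_n)$ by $S_\phi(h)$ changes the cost of $h_n$ by $o(1)$. For a fixed state, the cost is convex in the control, and it is lower semicontinuous by Fatou's lemma. Hence $J_\phi$ is weakly sequentially lower semicontinuous and has a minimizer on $\cH_\rho$.

Any minimizer satisfies $J_\phi(h_\phi)\le J_\phi(\hat h)$. By \eqref{growth} and Lemma \ref{Dlemma},
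\[
\sigma\|h_\phi-\hat h\|_Q^2\le J(h_\phi)-J(\hat h)\le D_\phi(\hat h)-D_\phi(h_\phi)\le C\kappa_r\|h_\phi-\hat h\|_Q .
\]
This is \eqref{mainest}. By \eqref{Bnorm}, decreasing $\delta$ ensures that $\|h_\phi-\hat h\|_Q<\rho$. Then $h_\phi$ is a local solution of $(\mathbf P_\phi)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{holder}]
For $-s\le q\le m$, interpolation gives
\[
\|\phi\|_q\le R^{\frac{q+s}{m+s}}\|\phi\|_{-s}^{\frac{m-q}{m+s}} .
\]
Use this in \eqref{mainest} with $q=0$ and, if $s>r$, with $q=-r$. If $s\le r$, use $\|\phi\|_{-r}\le C\|\phi\|_{-s}$ for the first term. Since $\|\phi\|_{-s}\le CR$, the estimate follows. The last assertion follows from \eqref{Bnorm} and the case $q=1/2$.
\end{proof}

\begin{remark}
\textbf{1.} In \cite{AG} the Lipschitz conditions on $L_u$ and $F_u$ are imposed near the optimal pair. We state them for all $u\in\R^3$ because smallness of $\phi$ in $V$ gives no pointwise bound on the state. If $\phi$ stays in a bounded subset of $D(A)$, then all states above are uniformly bounded, and the proofs use $(\mathbf H_2)$ and $(\mathbf H_3)$ only for $u$ in a bounded set.

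\textbf{2.} For the case $r=1$ of Theorem \ref{main}, a $C^3$ boundary suffices, as in \cite{AG}. One replaces Lemma \ref{key} by the bound $\|N(v,y)\|_{L^2(V_{-1})}\le C\|v\|_W\|\phi\|_{-1}$, which follows from \eqref{N2}, and reads Proposition \ref{states} with $\kappa_1$ in place of $\kappa_2$.

\textbf{3.} The energy identity behind \cite[Lemma 4.4]{AG} has initial value $|\phi|^2+\alpha^2\|\phi\|_1^2$, so it leads directly to the norm of $V$ rather than that of $H$. We have not used that lemma. Under our hypotheses, \eqref{old} is a consequence of \eqref{mainest}.
\end{remark}

\section{SHARPNESS OF THE STABILITY ESTIMATES}
Fix a real function $\chi\in C_0^\infty(\Omega)$, $\chi\ne0$. For $n\in\mathbb N$ define
\begin{equation}\label{Phi}
\begin{aligned}
\Phi_n&=\cos(nx_1)\,(0,\chi,0)+\frac1n\sin(nx_1)\,(-\partial_2\chi,\partial_1\chi,0),\\
\psi&=\frac{\alpha^2}{4\nu}M^{-1}\cP\big(\partial_1(\chi^2),-\partial_2(\chi^2),0\big).
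\end{aligned}
\end{equation}
Each $\Phi_n$ is a solenoidal test field. The field $\psi\in D(A)$ is not zero, because the curl of $(\partial_1(\chi^2),-\partial_2(\chi^2),0)$ has third component $-2\partial_1\partial_2(\chi^2)\not\equiv0$.

\begin{theorem}\label{packet}
Let $\cM=\R^3$, let $J$ be the tracking cost \eqref{tracking}, and assume \eqref{growth}. Then $h_\phi$ is unique for small $[\phi]$, and there are $a_0,c>0$ and $n_0\in\mathbb N$ with the following properties.
\begin{enumerate}[\rm(i)]
\item For $0<|a|\le a_0$ we have $h_{a^2\psi}\ne\hat h$ and
\[
h_{a\Phi_n}\to h_{a^2\psi}\quad\text{in }\mathbb L^2(Q)\quad\text{as }n\to\infty,
\]
although $a\Phi_n\to0$ in $V_{-s}$ for every $s>0$.
\item For $|a|\le a_0$ and $n\ge n_0$ we have $\max_\pm\|h_{\pm a\Phi_n}-\hat h\|_Q\ge ca^2$.
\end{enumerate}
\end{theorem}

Given $m\ge0$ and $s>0$, call an exponent $\theta>0$ \emph{admissible} if there are $C,\delta',R>0$ such that $\|h_\phi-\hat h\|_Q\le C\|\phi\|_{-s}^\theta$ whenever $[\phi]\le\delta'$ and $\|\phi\|_m\le R$.

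\begin{theorem}\label{sharp}
\leavevmode
\begin{enumerate}[\rm(i)]
\item For every problem as in Theorem \ref{packet}, admissible exponents satisfy $\theta\le\min\{1,2m/(m+s)\}$. This bound equals $\theta_2(m,s)$ if $m\le2$ or $s\le2$.
\item For every such problem there are an open ball $U$ about $0$ in $D(A)$ and a dense $G_\delta$ set $U_0\subset U$ with the following property. For $\xi\in U_0$, the problem with initial value $u_0+\xi$ has quadratic growth at $h_\xi$, and its admissible exponents satisfy $\theta\le\theta_2(m,s)$ for all $m\ge0$ and $s>0$.
\item Let $\cM=\R^3$, $u_0=0$, $F=0$ and $L=\frac12|h|^2+\frac12|h-u|^2$. Then $(\mathbf H_1)$, $(\mathbf H_2)$ and \eqref{growth} hold with $\hat h=0$. For $m>1$, admissible exponents satisfy $\theta\le(m+1)/(m+s)$.
\end{enumerate}
Consequently, for no $m\ge0$ and $s>0$ can the exponent of Corollary \ref{holder} be increased, either for $r=1$ or for $r=2$.
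\end{theorem}

We first determine the effect of $\Phi_n$ on the state.

\begin{lemma}\label{layer}
We have $\|\Phi_n\|_s\le C_sn^s$ for all $s\in\R$, and $[\Phi_n]\le C$. If $|a|$ is small and $h_n\rightharpoonup h$ in $\cB$, then
\[
\|S_{a\Phi_n}(h_n)-S_{a^2\psi}(h)\|_Y\to0 .
\]
\end{lemma}
\begin{proof}
For $k\in\mathbb N$ we have $A^k\Phi_n=(-\Delta)^k\Phi_n$. Integration by parts in $x_1$ gives $|(\Phi_n,w)|\le Cn^{-k}\|w\|_k$. The first bound follows by interpolation.

In the same way, $(A-n^2)\Phi_n=(-\Delta-n^2)\Phi_n$ has norm $O(n)$ in $H$ and $O(n^2)$ in $V$, hence $O(n^{3/2})$ in $V_{1/2}$. Lemma \ref{linear}, with a source in $L^1(V_{1/2})$, gives
\begin{equation}\label{approx}
\|e^{-\nu tA}\Phi_n-e^{-\nu n^2t}\Phi_n\|_{X_{1/2}}\le Cn^{-1/2}.
\end{equation}
Since $\Phi_n$ and $n^{-1}\nabla\Phi_n$ are uniformly bounded, $e^{-\nu n^2t}\Phi_n$ is bounded in $Z$. Thus $[\Phi_n]\le C$. It also follows that $y_n=ae^{-\nu tA}\Phi_n$ satisfies
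\begin{equation}\label{ysmall}
\|y_n\|_{L^{4/3}(V)}+\|y_n\|_Y\to0 .
\end{equation}

Write $u_n=S_{a\Phi_n}(h_n)=y_n+\eta_n$. As in the proof of Lemma \ref{compact}, $\eta_n$ is bounded in $X_{1/2}\hookrightarrow L^4(V)$. Along a subsequence, $\eta_n\to\eta\in Z$ in $L^2(V)$, and $\eta_n(T)$ converges in $H$. By \eqref{N1} and \eqref{ysmall},
\[
N(\eta_n,\eta_n)+2N(y_n,\eta_n)\to N(\eta,\eta)\quad\text{in }L^1(V_{-1}).
\]

It remains to treat $N(y_n,y_n)$. We have $\partial_1(\Phi_n)_2=-n\chi\sin(nx_1)+O(1)$, and all other entries of $\nabla\Phi_n$ are bounded. So \eqref{stress} gives, for $w\in V_3$,
\[
n^{-2}\langle MN(\Phi_n,\Phi_n),w\rangle\to\frac{\alpha^2}2\int_\Omega\chi^2(\partial_1w_1-\partial_2w_2)\,dx=-2\nu(M\psi,w).
\]
Take $w=M^{-1}\omega_j$. Using \eqref{approx}, \eqref{N1} and $n^2\int_0^te^{-2\nu n^2\tau}d\tau\to1/(2\nu)$, we find
\[
\int_0^t\langle N(y_n,y_n),\omega_j\rangle\,d\tau\to-a^2(\psi,\omega_j)\qquad(0<t\le T).
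\]
Now pass to the limit in \eqref{integrated}. The function $\eta$ solves \eqref{state} with $\phi=a^2\psi$, and $u_n(T)\to\eta(T)$. Uniqueness and \eqref{ysmall} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{packet}]
\textbf{Step 1.} By Lemma \ref{rough}, $J_\phi(h)$ is of class $C^\infty$ near $(\hat h,0)\in\mathbb L^2(Q)\times\mathbb B$. Condition \eqref{growth} gives $J'(\hat h)=0$ and $J''(\hat h)\ge2\sigma$. Hence $J_\phi''\ge\sigma$ on a fixed ball about $\hat h$ when $[\phi]$ is small. By Theorem \ref{main}, for small $[\phi]$ every minimizer lies in the interior of this ball, so it is the unique critical point there. The implicit function theorem shows that $\hh(\phi):=h_\phi$ is of class $C^\infty$ near $0\in\mathbb B$. On the same ball,
\begin{equation}\label{unifgrowth}
J_\phi(h)\ge J_\phi(h_\phi)+\tfrac\sigma2\|h-h_\phi\|_Q^2 .
\end{equation}

\textbf{Step 2.} We claim that $k_*:=\hh'(0)\psi\ne0$. Suppose not. Differentiating $J_\phi'(\hh(\phi))=0$ shows that the mixed derivative $\Lambda(k)$ of $J_\phi(h)$ at $(\hat h,0)$, in the directions $k$ and $\psi$, vanishes for all $k\in\mathbb L^2(Q)$. With $\hat u=S(\hat h)$ we have
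\[
\Lambda(k)=\alpha_Q\int_0^T\big[(q,z)+(\hat u-u_d,\eta)\big]dt+\alpha_T\big[(q(T),z(T))+(\hat u(T)-u_T,\eta(T))\big],
\]
where
\[
\cL_{\hat u}q=0,\qquad\cL_{\hat u}z=M^{-1}\cP k,\qquad\cL_{\hat u}\eta=-2N(q,z),
\]
and $q(0)=\psi$, $z(0)=\eta(0)=0$. By Lemma \ref{linear}, $q\in X_2$.

For $0<\tau<T$ and $j\in\mathbb N$ choose
\[
z(t)=\max\{0,\,1-(T-t)/\tau\}\,\omega_j,\qquad k=M\cL_{\hat u}z .
\]
This $k$ belongs to $L^2(H)$, because $\hat u\in L^2(V_3)$ and
\[
2MN(\hat u,\omega_j)=-\cP\big(\hat u\times(\nabla\times M\omega_j)+\omega_j\times(\nabla\times M\hat u)\big).
\]
The source $N(q,z)$ vanishes on $[0,T-\tau]$, and by \eqref{N2} it is bounded in $L^\infty(H)$ independently of $\tau$. So $\eta$ vanishes on $[0,T-\tau]$, and $\sup_t|\eta(t)|\le C_j\tau$. As $\tau\to0$ we therefore get
\[
\Lambda(k)=\begin{cases}\alpha_T(q(T),\omega_j)+O(\tau)&\text{if }\alpha_T>0,\\[2pt]
\tfrac12\alpha_Q\tau\,(q(T),\omega_j)+o(\tau)&\text{if }\alpha_T=0.\end{cases}
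\]
In both cases $q(T)=0$.

We now use backward uniqueness (\cite{BT}; see also \cite[Chapter III, \S6]{Te}): if $q\in L^2(D(A))\cap H^1(0,T;H)$ satisfies $|q'+\nu Aq|\le C\|q\|_1$ a.e.\ and $q(T)=0$, then $q\equiv0$. These hypotheses hold by \eqref{N2} with $s=1$. We obtain $\psi=0$, a contradiction.

\textbf{Step 3.} Lemmas \ref{compact} and \ref{layer} and the weak compactness of $\cB$ imply that $\sup_\cB|J_{a\Phi_n}-J_{a^2\psi}|\to0$ for each small $a$. By \eqref{unifgrowth},
\[
\tfrac\sigma2\|h_{a\Phi_n}-h_{a^2\psi}\|_Q^2\le2\sup_\cB|J_{a\Phi_n}-J_{a^2\psi}|\to0 .
\]
Moreover, $h_{a^2\psi}-\hat h=a^2k_*+O(a^4)$, which is not zero for small $a\ne0$. This proves (i).

\textbf{Step 4.} Since $(\Phi_n)$ is bounded in $\mathbb B$, Taylor's formula gives, uniformly in $n$,
\[
h_{a\Phi_n}-\hat h=a\,\hh'(0)\Phi_n+a^2k_n+O(|a|^3),\qquad k_n=\tfrac12\hh''(0)[\Phi_n,\Phi_n].
\]
Dividing \eqref{mainest} for $\phi=a\Phi_n$ by $|a|$ and letting $a\to0$ gives $\|\hh'(0)\Phi_n\|_Q\le Cn^{-2}$. Now let $n\to\infty$ with $a$ fixed. Step 3 yields $\limsup_n\|k_n-k_*\|_Q\le C|a|$. Since $a$ is arbitrarily small, $k_n\to k_*\ne0$. In any normed space, $\max_\pm\|x_1\pm x_2\|\ge\max\{\|x_1\|,\|x_2\|\}$. Therefore
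\begin{equation}\label{lower}
\max_\pm\|h_{\pm a\Phi_n}-\hat h\|_Q\ge c\big(|a|\,\|\hh'(0)\Phi_n\|_Q+a^2\big)
\end{equation}
for $n\ge n_0$ and $|a|\le a_0$, with $n_0$ large and $a_0$ small. This contains (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) Let $\theta$ be admissible. Since $\hh'(0)\psi\ne0$, there is $j$ with $\hh'(0)\omega_j\ne0$. Taking $\phi=a\omega_j$ with $a\to0$ gives $\theta\le1$. Next take $\phi=\pm\epsilon n^{-m}\Phi_n$. By Lemma \ref{layer}, these fields satisfy $[\phi]\le\delta'$ and $\|\phi\|_m\le R$ for all $n$ if $\epsilon>0$ is small. By \eqref{lower},
\begin{equation}\label{test}
n^{-m}\|\hh'(0)\Phi_n\|_Q+n^{-2m}\le Cn^{-\theta(m+s)}\qquad(n\ge n_0).
\end{equation}
Thus $\theta(m+s)\le2m$.

(ii) Let $U$ be a small open ball about $0$ in $D(A)$. For $\xi\in U$, the problem with initial value $u_0+\xi$ has quadratic growth at $\hh(\xi)$ by \eqref{unifgrowth}. For small $[\phi]$ its perturbed minimizer is $\hh(\xi+\phi)$. So Theorem \ref{packet}, part (i) and \eqref{test} apply to it, with $\hh'(\xi)$ in place of $\hh'(0)$. For $k\in\mathbb N$ the set
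\[
E_k=\{\xi\in U:\ \|\hh'(\xi)\Phi_n\|_Q\le kn^{-2-1/k}\text{ for all }n\}
\]
is closed in $U$. Suppose that it has an interior point $\xi$. Since $\|n^{-2}\Phi_n\|_2\le C$, there is $\epsilon>0$ such that all the segments with endpoints $\xi\pm\epsilon n^{-2}\Phi_n$ lie in $E_k$. Integration along them gives
\[
\|\hh(\xi\pm\epsilon n^{-2}\Phi_n)-\hh(\xi)\|_Q\le k\epsilon n^{-4-1/k}.
\]
For large $n$ this contradicts the lower bound $c\epsilon^2n^{-4}$ of Theorem \ref{packet}(ii). By Baire's theorem, $U_0=U\setminus\bigcup_kE_k$ is a dense $G_\delta$ subset of $U$.

If $\theta$ is admissible at $\xi$ and $\theta(m+s)>m+2$, then \eqref{test} puts $\xi$ in $E_k$ for large $k$. Hence $\theta\le(m+2)/(m+s)$ for $\xi\in U_0$. Together with (i), this gives $\theta\le\theta_2(m,s)$.

(iii) Hypotheses $(\mathbf H_1)$ and $(\mathbf H_2)$ are clear, and \eqref{growth} holds because $J(0)=0$ and $J(h)\ge\frac12\|h\|_Q^2$. Put
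\[
\phi_j=R\mu_j^{-m/2}\omega_j,\qquad y_j=e^{-\nu\mu_jt}\phi_j,\qquad\beta_j=\|y_j\|_Q .
\]
Then $\beta_j$ is of exact order $\mu_j^{-(m+1)/2}$. Since $m>1$, we have $[\phi_j]\to0$ and $\kappa_2(\phi_j)=o(\beta_j)$. By \eqref{single},
\[
S_{\phi_j}(h)=S(h)+y_j+o(\beta_j)\quad\text{in }\mathbb L^2(Q),\text{ uniformly for }h\in\cB .
\]
Since $u_0=0$, identity \eqref{energy} gives $\|S(h)\|_Q\le C\|\cP h\|_{L^2(V_{-1})}$. In particular $\|S(y_j/2)\|_Q=o(\beta_j)$, and so
\[
J_{\phi_j}(y_j/2)=\tfrac14\beta_j^2+o(\beta_j^2).
\]
If $\|h_{\phi_j}\|_Q=o(\beta_j)$ along a subsequence, then $J_{\phi_j}(h_{\phi_j})=\frac12\beta_j^2+o(\beta_j^2)$ along it. This contradicts minimality. Hence $\|h_{\phi_j}\|_Q\ge c\mu_j^{-(m+1)/2}$ for large $j$. As $\|\phi_j\|_{-s}=R\mu_j^{-(m+s)/2}$, we get $\theta(m+s)\le m+1$.

Finally, the optimality of $\theta_2$ follows from (ii). The optimality of $\theta_1$ follows from (i) if $m\le1$ or $s\le1$, and from (iii) otherwise.
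\end{proof}

\begin{remark}
The lower bounds are proved for $\cM=\R^3$. Constraints can make an individual problem more stable, as happens when $\cM$ is a single point. We also do not claim that the smallness condition in Theorem \ref{main} is the weakest possible. In particular, we do not know whether smallness of $|\phi|$ alone would suffice for $\phi\in D(A)$.
\end{remark}

\end{document}
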